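\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\disc}{disc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}

\title[Genuine Resultant Factors and Superfluous Cells]{Genuine Resultant Factors and Superfluous Cells in Cylindrical Algebraic Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Davenport, England, McCallum and Uncu use multivariate resultants to limit the effect of spurious factors in Cylindrical Algebraic Decomposition (CAD), and ask what more could be saved by discarding factors that have no real components. We prove a limit on all such savings. It applies to \emph{indexed} CADs: those in which each section over an open cell is the $k$th smallest real root of one irreducible polynomial, with $k$ constant on the cell. Lifting with delineable polynomials always produces such a CAD.

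First, fix $n>t\ge2$. For each large odd $d$ we construct an open set of systems of $t$ equations of degree $d$ in $n$ variables with the following properties in every variable ordering. The multivariate resultant is irreducible and genuine, and there is a truth-invariant CAD with $2t+1$ cells. Yet the smallest indexed truth-invariant CAD has $\Theta(d^{2t(2^{n-t}-1)})$ cells.

We then let $n$ grow, with the ordering fixed. We construct systems of cubic equations which have a truth-invariant CAD with $O(\sqrt n)$ cells, while an indexed one needs $2^{2^{n-O(\sqrt n)}}$ cells. Their coefficients are rational, with no bound on their size. An explicit family with coefficients $\pm1$ gives the same separation with $2^{2^{\Omega(\sqrt n)}}$ cells.
\end{abstract}

\maketitle

\section{Introduction}

Davenport, England, McCallum and Uncu \cite{DEMU} divide the factors of an iterated resultant into \emph{genuine} ones, whose zeros extend to common complex zeros of the input polynomials, and \emph{spurious} ones. They use the multivariate resultant to keep the spurious factors out of the pivot equational constraint in Cylindrical Algebraic Decomposition (CAD). They also notice that a genuine factor may itself be irrelevant over the reals. This leads them to ask whether factors without real components can be detected and removed, and what that would do to the complexity \cite[\S7.1]{DEMU}.

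This paper addresses the question about complexity. We give inputs whose real solution set is a single cell, and whose multivariate resultant has a single factor. That factor is genuine and cannot be discarded. It has additional real zeros, which come from pairs of complex conjugate solutions, and these force a doubly exponential number of cells on any algorithm that lifts with it.

\subsection{Cylindrical algebraic decomposition}\label{subsec:cad}

A CAD of $\R^n$ is a sequence of partitions $\CC_j$ of $\R^j$, for $0\le j\le n$, where $\CC_0$ has one cell. Over each cell $c$ of $\CC_{j-1}$ we are given finitely many continuous semi-algebraic functions $\xi_1<\dots<\xi_l$, possibly none. Their graphs (\emph{sections}) and the bands into which these cut $c\times\R$ (\emph{sectors}) are the cells of $\CC_j$ over $c$. Thus the open cells of $\CC_j$ are the sectors over the open cells of $\CC_{j-1}$. The number of cells of the CAD is $|\CC_n|$. A CAD is \emph{adapted} to a set which is a union of its cells, and \emph{truth-invariant} for a formula if it is adapted to the solution set.

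This definition does not say how a section is written down. In practice it is named by a polynomial and a root number \cite{Brown1999,Strzebonski2010,DEM2026}.

\begin{defn}\label{def:indexed}
A function $\xi$ is an \emph{indexed root} on a set $S\subseteq\R^{j-1}$ if there are an irreducible real polynomial $P$ in $j$ variables and an integer $k$ such that, for every $x\in S$, the polynomial $P(x,\cdot)$ is non-zero and $\xi(x)$ is its $k$th smallest real root. A CAD is \emph{indexed} if every section over an open cell is an indexed root on that cell.
\end{defn}

Recall that a polynomial is \emph{delineable} over a cell if its real roots there are given by continuous functions with disjoint graphs and constant multiplicities. Its irreducible factors are then delineable too. Indeed, along each root function their multiplicities are upper semicontinuous with constant sum, so each of them is constant.

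Hence a CAD is indexed whenever its sections over open cells are roots of delineable polynomials. This is so for the methods of Collins \cite{Collins1975}, McCallum \cite{McCallum1998} and Lazard \cite{MPP2019}, and for the refinements with equational constraints in \cite{McCallum2001,EBD2020,DEMU}, whether they use squarefree or irreducible bases. It remains so when projection factors are discarded, by any rule, provided that the polynomials used in lifting stay delineable over the open cells.

\subsection{Prior work on the size of a CAD}

Davenport and Heintz \cite{DH1988} and Brown and Davenport \cite{BD2007} proved doubly exponential lower bounds, with double exponents about $n/5$ and $n/3$ for $n$ variables. Their solution sets are complicated, so that every adapted CAD is large. Such bounds do not measure how many of the cells produced by an algorithm are superfluous.

It is well known that superfluous cells occur. Brown \cite{Brown2001} simplifies a computed CAD by removing projection factors. Michel, Mathonet and Z\'ena\"idi \cite{MMZ2024,MMZ2026} study CADs which are minimal under the merging of cells, and suggest the least number of cells as a benchmark for algorithms. It is also classical that the projection of a real space curve may have solitary double points, coming from conjugate branches: see for example \cite{Viro2001}. We know of no earlier doubly exponential separation between the smallest CAD and the smallest indexed CAD of the same set.

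\subsection{Plan and contributions}

In Section~\ref{sec:real} we show how the extra real zeros of a genuine factor restrict an indexed CAD. Section~\ref{sec:tools} contains two constructions: one produces many such zeros, and the other positions them so that their number of crossings is squared at each projection.

Section~\ref{sec:degree} contains the main result, Theorem~\ref{thm:main}. For fixed $n>t\ge2$ and large odd $d$, it gives an open set of systems of $t$ equations of degree $d$ for which, in every ordering, $2t+1$ cells suffice but the smallest indexed truth-invariant CAD has $\Theta(d^{2t(2^{n-t}-1)})$ cells. We deduce bounds for indexed sign-invariant CADs, for the one-step projection of \cite{MB2009} and \cite[\S5]{DEMU}, and for coverings which use indexed roots but are not cylindrical.

In Section~\ref{sec:cubic} we use cubic equations and a fixed ordering, and let $n$ grow. There $O(\sqrt n)$ cells suffice, while the size of an indexed CAD has double exponent at least $n-O(\sqrt n)$ if large coefficients are allowed, and $\Omega(\sqrt n)$ for an explicit family with coefficients $\pm1$.

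\section{Real Zeros of Genuine Factors}\label{sec:real}

\subsection{Notation}

Let $f=(f_1,\dots,f_t)$ be real polynomials in $n$ variables $X$, where $n>t\ge2$, and put $r=n-t$. Given a variable ordering, we name the variables from lowest to highest as
\[
x=(x_1,\dots,x_r),\qquad w,\qquad z=(z_1,\dots,z_{t-1}),
\]
and we put $x'=(x_1,\dots,x_{r-1})$. Let $V\subseteq\C^n$ be the set of common zeros of the $f_j$. ``Truth-invariant'' refers to the formula $f_1=\dots=f_t=0$, and ``degree'' means total degree.

\subsection{Multivariate resultants}

We write $B(x,w)=\res_z(f_1,\dots,f_t)$ for the multivariate resultant. This is the pivot which \cite[\S4.3]{DEMU} proposes to use once $z$ has been eliminated. We need three standard facts, for which see \cite{Jouanolou1991}, \cite[Chapter~3]{CLO} and \cite[Theorem~2.4]{McCallum1999}. In them, leading forms are taken with respect to $z$.

\begin{itemize}
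\item[(R1)] $B$ vanishes at $(x,w)\in\C^{r+1}$ if and only if the $f_j(x,w,\cdot)$ have a common complex zero or their leading forms have a common non-trivial zero.
\item[(R2)] If every $f_j$ has degree $d$, and also has degree $d$ in $z$, then $\deg B\le d^t$.
\item[(R3)] Suppose that the leading forms of $f_1,\dots,f_{t-1}$ have constant coefficients and no common non-trivial zero. Then $B$ is a non-zero constant times the product of the values of $f_t$ at the common zeros $z$ of $f_1,\dots,f_{t-1}$, taken with multiplicity.
\end{itemize}

\subsection{Example}

Let $f_1=z^3+z-x$ and $f_2=w-z^2$. For each real $x$ there is exactly one real solution $(w,z)$, and its first coordinate $\theta(x)\ge0$ is analytic in $x$. So there is a truth-invariant CAD with five cells, which does not divide the $x$-axis at all. Up to sign,
\[
B=w(w+1)^2-x^2 .
\]
This polynomial is irreducible and genuine. Its real zero set consists of the graph of $\theta$ and the point $(0,-1)$, which comes from the solutions $z=\pm\ii$. Hence $\theta(x)$ is the first real root of $B(x,\cdot)$ when $x\ne0$, but not when $x=0$. An indexed CAD must divide the $x$-axis at $0$, and so has at least fifteen cells.

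\subsection{Plain systems}

The following definition records the features of this example that we use.

\begin{defn}
The system $f$ is \emph{plain}, in a given ordering, if:
\begin{itemize}
\item[(P1)] $V\cap\R^n$ is the graph of an analytic map $(\theta,\psi):\R^r\to\R\times\R^{t-1}$;
\item[(P2)] $V$ is irreducible, and its projection to $\C^{r+1}$ is the zero set of $B$;
\item[(P3)] $B$ has constant leading coefficient in $w$, $\disc_wB$ is not the zero polynomial, and $V$ has at most $\deg_wB$ points over each $x\in\C^r$.
\end{itemize}
A point $x\in\R^r$ is then \emph{obstructed} if $B(x,\cdot)$ has a real root smaller than $\theta(x)$.
\end{defn}

\begin{lem}\label{lem:plain}
Let $f$ be plain.
\begin{itemize}
\item[(a)] $B$ is irreducible over $\C$. It divides every polynomial in $(x,w)$ which vanishes on the graph of $\theta$ over a non-empty open set.
\item[(b)] Every CAD $\CC_r$ of $\R^r$ extends to a truth-invariant CAD with $(2t+1)|\CC_r|$ cells. In particular, there is a truth-invariant CAD with $2t+1$ cells.
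\item[(c)] If $\theta$ is an indexed root on a set $S\subseteq\R^r$ with non-empty interior, then $S$ contains no obstructed point.
\item[(d)] Take an indexed truth-invariant CAD, or an indexed CAD of $\R^{r+1}$ adapted to $\{w>\theta(x)\}$ or to $\{w<\theta(x)\}$. Then no open cell of $\CC_r$ contains an obstructed point.
\end{itemize}
\end{lem}

\begin{proof}
(a) By (P2) the zero set of $B$ is irreducible, so $B$ is a constant times a power of an irreducible polynomial. The exponent is $1$ because $\disc_wB\ne0$. If $B$ does not divide $P$, then the ideal $(B,P)$ contains a non-zero polynomial in $x$ alone. That polynomial cannot vanish on a non-empty open subset of $\R^r$.

(b) Over each cell of $\CC_r$ take the single section $\theta$. Over that section take the graph of the first component of $\psi$, and so on, with no sections elsewhere. Each of the $t$ levels adds two cells for each cell of $\CC_r$.

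(c) Suppose that $x$ is real and that $B(x,\cdot)$ has a real root $w\neq\theta(x)$. By (P2) there is a point $(x,w,z)\in V$, and by (P1) $z$ is not real. So $(x,w,\bar z)$ is a second point of $V$ with the same $w$. By (P2) and (P3), $B(x,\cdot)$ has fewer than $\deg_wB$ distinct roots, and so $\disc_wB$ vanishes at $x$.

Now let $P$ and $k$ be as in Definition~\ref{def:indexed}. By (a), $P$ is a constant multiple of $B$. At some point of $S$ the discriminant does not vanish, and there $\theta$ is the only real root of $B$. Hence $k=1$, and so no point of $S$ is obstructed.

(d) Projections of cells are cells. So in each case $\CC_{r+1}$ is adapted to a set whose fibre over $x$ has boundary $\{\theta(x)\}$, and $(x,\theta(x))$ lies on a section for every $x$. As $\theta$ is continuous and cells are connected, the restriction of $\theta$ to any cell of $\CC_r$ is one section. Now apply (c).
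\end{proof}

\begin{rem}
The proof of (c) is unchanged if roots are counted with multiplicity. It is also unchanged if $f$ has rational coefficients and $P$ is a rational polynomial irreducible over $\Q$. Our lower bounds therefore hold under these conventions too.
\end{rem}

\subsection{An upper bound}

The usual count of degrees gives the following bound, which we will show to be sharp.

\begin{prop}\label{prop:upper}
If $f$ is plain and $\deg B\le D$, then there is an indexed truth-invariant CAD with $O(D^{2(2^r-1)})$ cells. The implied constant depends only on $n$.
\end{prop}

\begin{proof}
Put $P_r=\disc_wB$. Given a non-zero $P_j\in\R[x_1,\dots,x_j]$ with squarefree part $\tilde P_j$, put $P_{j-1}=\res_{x_j}(\tilde P_j,\partial\tilde P_j/\partial x_j)$, or $P_{j-1}=P_j$ if $x_j$ does not occur in $P_j$. Then $P_{j-1}\neq0$, and $\tilde P_j$ is delineable over any cell on which $P_{j-1}$ has no zero. Also $\deg P_r\le2D^2$ and $\deg P_{j-1}\le2(\deg P_j)^2$.

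Build $\CC_j$ by taking the real roots of $\tilde P_j$ as the sections over each open cell of $\CC_{j-1}$, and no sections over the other cells. By induction $P_j$ has no zero on any open cell of $\CC_j$, so this is well defined. We obtain an indexed CAD with
\[
|\CC_r|\le\prod_{j=1}^r(2\deg P_j+1)=O(D^{2+4+\dots+2^r}).
\]
Extend it as in the proof of Lemma~\ref{lem:plain}(b). The only new sections over open cells are restrictions of $\theta$. They are indexed roots, since $B$ is delineable over the open cells of $\CC_r$.
\end{proof}

\section{Two Constructions}\label{sec:tools}

\subsection{Squaring the number of crossings}

If the open cells of a CAD avoid two hypersurfaces which cross, then the open cells one level down must avoid the projection of the crossing. This is the familiar source of growth in CAD and in Fourier--Motzkin elimination. We need an instance which uses only $r$ directions and survives perturbation. The $C^1$ distance between two functions is the supremum of the absolute differences of their values and first partial derivatives. A function on $\R^0$ is a constant.

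\begin{lem}\label{lem:arr}
Let $r\ge1$, and let $A\subset\R$ have $N$ elements, with $2\le N<\infty$. There are rational linear forms $L_1(x),\dots,L_r(x)$, each involving $x_r$, a bounded open box $E\subseteq\R^{r-1}$ and a number $\eta>0$ with the following property.

For $1\le a\le r$ and $\alpha\in A$, write the hyperplane $L_a=\alpha$ as $x_r=h_{a,\alpha}(x')$. Let $g_{a,\alpha}$ be any $C^1$ function on $E$ at $C^1$ distance less than $\eta$ from $h_{a,\alpha}$, and let $\Gamma$ be the union of the graphs of the $g_{a,\alpha}$. Then:
\begin{itemize}
\item[(a)] every CAD of $\R^r$ whose open cells avoid $\Gamma$ has at least $N^{2^r-1}$ open cells;
\item[(b)] at least $(N-1)^r$ connected components of $\R^r\setminus\Gamma$ are open in $\R^r$.
\end{itemize}
\end{lem}

\begin{proof}
We first define non-zero rationals $\lambda_{j,a}$ and finite sets $A_{j,a}$, for $j=r,r-1,\dots,1$ and $1\le a\le j$, by
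\[
A_{r,a}=A/\lambda_{r,a},\qquad A_{j-1,a}=(A_{j,a}-A_{j,a+1})/\lambda_{j-1,a}.
\]
At level $j$ we choose $\lambda_{j,1},\dots,\lambda_{j,j}$ in turn, so that for each $a<j$ the map $(\alpha,\beta)\mapsto\alpha-\beta$ is injective on $A_{j,a}\times A_{j,a+1}$. This excludes only finitely many values of $\lambda_{j,a+1}$. It follows that $|A_{j,a}|=N^{2^{r-j}}$.

Next define linear forms, for $j=1,\dots,r$, by
\[
\Lambda_{j,j}=x_j,\qquad \Lambda_{j,a}=\Lambda_{j,a+1}+\lambda_{j-1,a}\Lambda_{j-1,a}\quad(a<j).
\]
Each $\Lambda_{j,a}$ is $x_j$ plus a form in the earlier variables. By induction, $\Lambda_{j,1},\dots,\Lambda_{j,j}$ span all linear forms in $x_1,\dots,x_j$. Put $L_a=\lambda_{r,a}\Lambda_{r,a}$.

For $\alpha\in A_{j,a}$, write the hyperplane $\Lambda_{j,a}=\alpha$ as $x_j=h_{j,a,\alpha}(x_1,\dots,x_{j-1})$. For $j=r$ these are the hyperplanes in the statement. If $\alpha\in A_{j,a}$, $\beta\in A_{j,a+1}$ and $\gamma=(\alpha-\beta)/\lambda_{j-1,a}$, then
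\begin{equation}\label{eq:cross}
h_{j,a,\alpha}-h_{j,a+1,\beta}=\lambda_{j-1,a}\,(h_{j-1,a,\gamma}-x_{j-1}).
\end{equation}
Choose $b_1,\dots,b_r$ in turn, and put $E_j=\prod_{l\le j}(-b_l,b_l)$. We take $b_j$ so large that all $|h_{j,a,\alpha}|$ are less than $b_j-1$ on $E_{j-1}$, and that $|x_j|<b_j$ on the compact set
\[
\Pi=\{x:\min A\le L_a(x)\le\max A\text{ for all }a\}.
\]
Put $E=E_{r-1}$.

(a) Let $Z_j$ be the union of the cells of $\CC_j$ which are not open. We claim that, for all $a$ and $\alpha\in A_{j,a}$, the set $Z_j$ contains the graph of a $C^1$ function $g_{j,a,\alpha}$ on $E_{j-1}$, whose $C^1$ distance from $h_{j,a,\alpha}$ has a bound which tends to $0$ with $\eta$. For $j=r$ this is the hypothesis.

Assume the claim for some $j\ge2$. Take $\alpha,\beta,\gamma$ as in \eqref{eq:cross}, and put $g=g_{j,a,\alpha}$ and $\tilde g=g_{j,a+1,\beta}$. For small $\eta$, equation \eqref{eq:cross} shows that $\partial(g-\tilde g)/\partial x_{j-1}$ is close to $-\lambda_{j-1,a}$ throughout $E_{j-1}$. It also shows that $g-\tilde g$ has opposite signs at $x_{j-1}=h_{j-1,a,\gamma}\pm1$. By the implicit function theorem, the zero set of $g-\tilde g$ is therefore the graph of a $C^1$ function $g_{j-1,a,\gamma}$ on $E_{j-2}$, close to $h_{j-1,a,\gamma}$ in the required sense.

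Suppose that a point $y$ of this graph lies in an open cell $c$ of $\CC_{j-1}$. The part of $Z_j$ over $c$ is a finite union of disjoint continuous sections. By continuity each of $g$ and $\tilde g$ agrees with one section near $y$, and since $g(y)=\tilde g(y)$ it is the same section. Then $g=\tilde g$ near $y$, although $g-\tilde g$ has a non-zero derivative. Hence the graph lies in $Z_{j-1}$, and the claim is proved.

Now fix $a=1$. The functions $h_{j,1,\alpha}$ differ from one another by non-zero constants. So, for small $\eta$, the $g_{j,1,\alpha}$ take $N^{2^{r-j}}$ distinct values in $(-b_j,b_j)$ at each point of $E_{j-1}$. Over each open cell of $\CC_{j-1}$ that meets $E_{j-1}$ there are therefore more than $N^{2^{r-j}}$ sectors that meet $E_j$. The number of open cells of $\CC_r$ is thus at least $\prod_{j=1}^rN^{2^{r-j}}=N^{2^r-1}$.

(b) For each $a$ choose two consecutive elements of $A$. Let $Y$ be the set of points of $E\times\R$ which, for every $a$, lie strictly between the two corresponding graphs. For small $\eta$, the set $Y$ is non-empty, open and disjoint from $\Gamma$. It lies so near to $\Pi$ that its closure is contained in $E\times\R$, and so its boundary is contained in $\Gamma$. Hence the components of $Y$ are components of $\R^r\setminus\Gamma$. The $(N-1)^r$ choices give disjoint sets $Y$.
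\end{proof}

\subsection{A curve with many real points in its projection}

Let $F$ be a system of $t$ polynomials in $(u,w,z_1,\dots,z_{t-1})$. It defines a map $\R^2\times\C^{t-1}\to\C^t$ between spaces of real dimension $2t$. We call a zero of this map \emph{regular} if the derivative there, as a real linear map, is invertible. If $F$ has degree $O(m)$, then B\'ezout's theorem, applied to the real and imaginary parts, allows $O(m^{2t})$ regular zeros. We show that this order is attained.

The device of intersecting a fan of rays at $0$ with a fan at $1$ is the one in Wilmshurst's harmonic polynomials with many zeros \cite{Wilmshurst1998}. It also describes the solitary points of the rational Harnack curve $s\mapsto(s^m,(1-s)^m)$; compare \cite{KO2006}. We combine it with a Kronecker substitution, so that the same $t-1$ auxiliary variables serve for both fans.

\begin{lem}\label{lem:curve}
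For $t\ge2$ and $m\ge2$ there are real polynomials $F_1,\dots,F_t$ of degree at most $tm$ which have at least $m^{2t}/8$ regular zeros with pairwise distinct $u$-coordinates.
\end{lem}

\begin{proof}
Put $J=m^{t-1}$ and $M=m^t$, and write $z_t$ for $u$. Let $F_j=z_j^m-z_{j+1}$ for $j<t$. The common zeros of these polynomials are the points with $z_j=s^{m^{j-1}}$ for some $s\in\C$; in particular $u=s^J$. Expansion in base $m$ expresses each of $1,s,\dots,s^M$ as a monomial in $(z,u)$ of degree at most $tm$. So there is a real polynomial $H(z,u)$ of degree at most $tm$ which equals $(1-s)^M$ on this curve. Let
\[
F_t=\varepsilon H(z,u)-T_m(w),
\]
where $T_m$ is the Chebyshev polynomial of degree $m$, and $\varepsilon>0$ will be chosen shortly.

For positive integers $a,b$ with $a/J+b/M<1$, let $s$ be the point of the upper half-plane for which the triangle with vertices $0,1,s$ has angle $a\pi/J$ at $0$ and angle $b\pi/M$ at $1$. Then $s^J$ and $(1-s)^M$ are real and non-zero. The number of such points is
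\[
\sum_{a=1}^{J-1}\bigl(m(J-a)-1\bigr)=\frac{(J-1)(M-2)}2\ge\frac{JM}8 .
\]
Choose $\varepsilon$ so that $|\varepsilon(1-s)^M|<1$ at all of them. For each $s$, the equation $T_m(w)=\varepsilon(1-s)^M$ then has $m$ real solutions, all with $T_m'(w)\ne0$. This gives at least $mJM/8=m^{2t}/8$ zeros in $\R^2\times\C^{t-1}$.

To see that they are regular, let $(\dot u,\dot w,\dot z)$ be in the kernel of the derivative, with $\dot u$ and $\dot w$ real. Write $\dot z_1=\kappa s$. The first $t-1$ equations give $\dot z_j=m^{j-1}\kappa z_j$ for $j\le t$. In particular $\dot u=J\kappa u$, so $\kappa$ is real. The last equation gives
\[
-\varepsilon M(1-s)^M\,\kappa\,\frac{s}{1-s}=T_m'(w)\,\dot w .
\]
Here $s/(1-s)$ is not real and all the other factors are real. So $\kappa=0$, and then $\dot w=0$.

Finally, $(u,w)$ determines $|s|$ and $|1-s|$, and so determines $s$. The zeros therefore have distinct images in the $(u,w)$-plane. After substituting $u-\tau w$ for $u$, with $\tau$ real and outside a finite set, they have distinct $u$-coordinates.
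\end{proof}

\subsection{Sheets}

To combine the two constructions we let regular zeros depend on $x'$. Fix a bounded open box $E\subseteq\R^{r-1}$, and let $G$ be a system of $t$ polynomials in $(x,w,z)$ with complex coefficients. A \emph{sheet} of $G$ is a $C^1$ map
\[
x'\longmapsto(x_r,w,z)\in\R^2\times\C^{t-1},
\]
defined on the closure $\bar E$, such that at every point of its graph $G$ vanishes and the real derivative of $G$ with respect to $(x_r,w,z)$ is invertible. Sheets have two properties.

\begin{itemize}
\item[(S1)] Fix a bound on the degrees. Given a sheet of $G$, every system whose coefficients are close enough to those of $G$ has a sheet which is as close to it as we please in the $C^1$ distance.
\item[(S2)] A sheet of $G$ remains a sheet if each $G_j$ is multiplied by a polynomial which has no zero on its graph.
\end{itemize}

The first is the implicit function theorem over the compact set $\bar E$. The second holds because the derivative is multiplied by an invertible diagonal matrix.

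If $f$ is plain, and $(x,w,z)$ is a point on a sheet of $f$ with $w<\theta(x)$, then $x$ is obstructed, by (P2).

\section{Growth in the Degree}\label{sec:degree}

\subsection{Statement of the main theorem}

\begin{thm}\label{thm:main}
Let $n>t\ge2$ and $r=n-t$. There are positive constants $c_1,c_2,d_0$, depending only on $n$, with the following property. For every odd $d\ge d_0$ there is a non-empty open set $U$, in the space of $t$-tuples of real polynomials of degree at most $d$ in $n$ variables, such that for every $f\in U$ and every ordering of the variables:
\begin{itemize}
\item[(a)] $f$ is plain, so that $B$ is irreducible and genuine, and there is a truth-invariant CAD with $2t+1$ cells;
\item[(b)] in every indexed truth-invariant CAD, $\CC_r$ has at least $c_1d^{2t(2^r-1)}$ open cells;
\item[(c)] some indexed truth-invariant CAD has at most $c_2d^{2t(2^r-1)}$ cells.
\end{itemize}
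\end{thm}

Since $U$ is open, it contains systems with rational coefficients. The degree has to be odd, because a generic fibre of $V$ has $d^t$ points, of which exactly one is to be real.

\subsection{Proof of Theorem~\ref{thm:main}}

We will take each $f_j$ close to the product of a linear form and a positive polynomial. The linear forms determine the real solutions, while the positive polynomials carry the sheets.

\begin{proof}
Put $K=r\cdot n!$, $d_0=8Kt+1$ and $m=\lfloor(d-1)/(4Kt)\rfloor$. Then $m\ge2$ and $m\ge d/(16Kt)$. Lemma~\ref{lem:curve} gives a system $F$ with regular zeros $(\alpha,w_\alpha,z_\alpha)$, where $\alpha$ runs over a set $A$ of $N\ge m^{2t}/8$ real numbers. Take $L_a$, $h_{a,\alpha}$, $E$ and $\eta$ from Lemma~\ref{lem:arr} for this $A$. We use the same data in every ordering.

Choose real linear forms $\ell_1(X),\dots,\ell_t(X)$ such that every square submatrix of their coefficient matrix is invertible; a Cauchy matrix will do. In each ordering, the equations $\ell_1=\dots=\ell_t=0$ express $w$ as a linear function $\theta_0(x)$.

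For an ordering $\sigma$ and $1\le a\le r$, we say that a system \emph{serves} $(\sigma,a)$ if, in the ordering $\sigma$ and for every $\alpha\in A$, it has a sheet
\begin{itemize}
\item whose $x_r$-component is at $C^1$ distance less than $\eta$ from $h_{a,\alpha}$, and
\item on which $w<\theta_0(x)-1$.
\end{itemize}
By (S1) this is an open condition on the coefficients.

\smallskip
\emph{Step 1: serving one pair.} Number the pairs $(\sigma,a)$ by $\nu=1,\dots,K$. Write $|X|^2$ for the polynomial which is the sum of the squares of the $n$ variables. For the $\nu$th pair, with the variables named according to $\sigma$, put
\[
G^\nu_j(X)=F_j\bigl(L_a(x),\,w+W,\,z\bigr)+\delta\,|X|^{2tm}\qquad(1\le j\le t).
\]
For $\delta=0$ this system has the sheets $x'\mapsto(h_{a,\alpha}(x'),w_\alpha-W,z_\alpha)$. So we may fix a large $W$, and then a small $\delta>0$, such that each $G^\nu$ serves its pair. The polynomial $G_j^\nu$ is real, has degree $2tm$, and has top-degree part $\delta|X|^{2tm}$.

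\smallskip
\emph{Step 2: serving all pairs at once.} Let $v_\nu\in\R^n$ be $\nu$ times the unit vector of the highest variable in the ordering of the $\nu$th pair. As $t\ge2$, that variable is one of the $z$-variables of the ordering. Note that $v_\mu+v_\nu$ is never zero, and that $v_\mu-v_\nu\ne0$ for $\mu\ne\nu$. For $\rho>0$ put
\[
Q_j(X)=\prod_{\nu=1}^KG_j^\nu(X-\ii\rho v_\nu)\,G_j^\nu(X+\ii\rho v_\nu).
\]
The factors come in conjugate pairs, so $Q_j$ has real coefficients and is non-negative on $\R^n$. Its degree is $4Ktm\le d-1$.

Take a sheet of $G^\mu$ and translate it by $\ii\rho v_\mu$. The result is a sheet of the system $G^\mu(X-\ii\rho v_\mu)$, with the same $x$- and $w$-coordinates. Its points have the form $p+\ii\rho v_\mu$, where $p$ lies in a compact set which does not depend on $\rho$. At such a point each of the other factors of $Q_j$ has the value
\[
G_j^\nu(p+\ii\rho v)=\delta(\ii\rho)^{2tm}|v|^{2tm}+O(\rho^{2tm-1}),
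\]
for a non-zero real vector $v=v_\mu\pm v_\nu$. Also $\ell_j(p+\ii\rho v_\mu)=\ell_j(p)+\ii\rho\,\ell_j(v_\mu)$, where $\ell_j(v_\mu)\ne0$. Fix $\rho$ so large that none of these values is zero, for any of the finitely many sheets used in Step 1. By (S2), the system $(\ell_1Q_1,\dots,\ell_tQ_t)$ serves every pair.

Now put
\[
q_j=Q_j+\delta'(1+|X|^2)^{(d-1)/2},\qquad f_j^0=\ell_jq_j .
\]
Fix $\delta'>0$ so small that $f^0$ still serves every pair. Then so does every $f$ in a neighbourhood $U_0$ of $f^0$.

\smallskip
\emph{Step 3: the real solutions.} The polynomial $q_j$ is positive on $\R^n$. So the real zeros of $f_j$ are those of
\[
f_j/q_j=\ell_j+e_j,\qquad\text{where } e_j=(f_j-f_j^0)/q_j .
\]
Each partial derivative of $e_j$ is a fraction with denominator $q_j^2\ge\delta'^2(1+|X|^2)^{d-1}$. Its numerator has degree at most $2d-2$, and coefficients which are linear in those of $f_j-f_j^0$. Hence $e_j(0)$ and $\sup_{\R^n}|\nabla e_j|$ both tend to $0$ as $f\to f^0$.

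Take any $s$ of the equations $\ell_j+e_j=0$ and any $s$ of the variables, and give real values to the other variables. The corresponding square submatrix of the $\ell_j$ is invertible. If $U_0$ is small enough, multiplying by its inverse turns the equations into a fixed point equation for a contraction of $\R^s$. We conclude the following.
\begin{itemize}
\item[$(*)$] Any $s$ of the equations $f_j=0$ have exactly one real solution in any $s$ of the variables. The corresponding Jacobian determinant of the $f_j/q_j$ vanishes nowhere on $\R^n$. The solution is analytic in the other variables, and as $f\to f^0$ it tends to the solution of the linear equations, uniformly on bounded sets.
\end{itemize}
With $s=t$ this gives (P1) in every ordering. Shrinking $U_0$ again, we also have $\theta>\theta_0-1$ on the bounded set of all $x$ such that $x'\in\bar E$ and $|x_r-h_{a,\alpha}(x')|\le\eta$ for some $a$ and $\alpha$. So $w<\theta(x)$ on all the sheets by which $f$ serves the pairs.

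\smallskip
\emph{Step 4: genericity.} Let $U$ consist of those $f\in U_0$ which lie in a non-empty Zariski open set on which the following hold in every ordering:
\begin{itemize}
\item[(i)] $V$ is irreducible, and each $f_j$ has degree $d$ in $z$;
\item[(ii)] the parts of degree $d$ of the $f_j(0,w,z)$ have no common non-trivial zero;
\item[(iii)] $V$ has $d^t$ points over $x=0$, with distinct $w$-coordinates.
\end{itemize}
Such a set exists. For irreducibility this is Bertini's theorem, as $t<n$. Conditions (ii) and (iii) together are Zariski open, and they hold for products of generic polynomials of degree one. The real points of a non-empty Zariski open set are dense, so $U$ is non-empty and open.

Let $f\in U$. By (i) and (ii), the leading forms with respect to $z$ have constant coefficients and no common non-trivial zero. So (P2) follows from (R1). By (iii), $B(0,w)$ has exactly $d^t$ distinct roots, and by (R2), $\deg B\le d^t$. Hence $\deg_wB=d^t$, the leading coefficient in $w$ is constant, and $\disc_wB\ne0$. By (ii) and B\'ezout's theorem, $V$ has at most $d^t$ points over each $x$. This gives (P3), and (a) follows from Lemma~\ref{lem:plain}.

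\smallskip
\emph{Step 5: counting.} Fix an ordering $\sigma$. Since $f$ serves $(\sigma,a)$ for every $a$, the $x_r$-components of its sheets are functions $g_{a,\alpha}$ as in Lemma~\ref{lem:arr}. By Step 3, the union $\Gamma$ of their graphs consists of obstructed points. By Lemmas~\ref{lem:plain}(d) and~\ref{lem:arr}(a), the number of open cells of $\CC_r$ in an indexed truth-invariant CAD is at least
\[
N^{2^r-1}\ge\left(\frac18\Bigl(\frac d{16Kt}\Bigr)^{2t}\right)^{2^r-1}.
\]
This proves (b). Part (c) is Proposition~\ref{prop:upper} with $D=d^t$.
\end{proof}

\subsection{Impact on discarding factors}

Let $f\in U$. Suppose that an algorithm could discard every spurious factor, every factor without real components, and any other factor it found it could do without. By Lemma~\ref{lem:plain}(a) it must keep $B$. If it lifts with delineable polynomials then its output is indexed, and so it has at least $c_1d^{2t(2^r-1)}$ cells. Merging cells afterwards does not help, as long as the result is still indexed.

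For comparison, apply Lazard's projection \cite{MPP2019} to an arbitrary polynomial of degree $d^t$ in $r+1$ variables, and discard nothing. At each step the sum of the degrees is at most squared, up to a constant factor, so the resulting CAD of $\R^r$ has $O(d^{2t(2^r-1)})$ cells. Thus, once projection has been reduced to the multivariate resultant, no further discarding of factors can lower the worst-case exponent of $d$ in the size of $\CC_r$. This is so even if we allow only inputs whose solution set is a single cell.

\subsection{Other formulae and CAD variants}

In this subsection $n$, $t$, $d$ and $U$ are as in Theorem~\ref{thm:main}, we take $f\in U$, and the ordering is arbitrary. The first consequence does not mention equational constraints.

\begin{cor}
Let $t=2$. There is a CAD with $13$ cells on which $f_1$ and $f_2$ are sign-invariant. Every indexed CAD on which they are sign-invariant has at least $c_1d^{2^n-4}$ cells.
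\end{cor}

\begin{proof}
By $(*)$, the real zero set of each $f_j$ is the graph of a continuous function on $\R^{n-1}$. The two functions agree exactly on the graph of $\theta$. This graph and its two sides form a CAD of $\R^{n-1}$, and over them we take $3$, $5$ and $5$ cells. A sign-invariant CAD is truth-invariant, so Theorem~\ref{thm:main}(b) applies, with exponent $4(2^{n-2}-1)$.
\end{proof}

The approach of \cite{MB2009} and \cite[\S5]{DEMU} eliminates as many quantified variables as there are equations in one step, and then decomposes the space of the free variables. If that decomposition is an indexed CAD, it meets the same bound.

\begin{cor}
The solution set in $\R^{r+1}$ of
\[
\exists z\,[\,f_1=0\wedge\dots\wedge f_{t-1}=0\wedge f_t>0\,]
\]
has an adapted CAD with three cells. Every indexed CAD adapted to it has at least $c_1d^{2t(2^r-1)}$ cells.
\end{cor}

\begin{proof}
By $(*)$ we may solve the first $t-1$ equations for $z$, and substitute in $f_t/q_t$. The derivative of the resulting function with respect to $w$ is, up to sign, a quotient of two of the Jacobian determinants in $(*)$. So it is nowhere zero. The function vanishes on the graph of $\theta$, and hence the solution set is $\{w>\theta(x)\}$ or $\{w<\theta(x)\}$. Now apply Lemmas~\ref{lem:plain}(d) and~\ref{lem:arr}(a) to the set $\Gamma$ of Step 5.
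\end{proof}

The variants of CAD discussed in \cite[\S7.2]{DEMU} use cells which need not be arranged cylindrically and may overlap. For these a singly exponential bound remains.

\begin{cor}
Suppose that $\R^r$ is covered by finitely many connected semi-algebraic sets, and that $\theta$ is an indexed root on each of them that has non-empty interior. Then the number of sets is $\Omega(d^{2tr})$, with an implied constant depending only on $n$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:plain}(c), each of the sets with non-empty interior lies in one component of $\R^r\setminus\Gamma$. The other sets cannot cover a non-empty open set. By Lemma~\ref{lem:arr}(b), there are therefore at least $(N-1)^r$ sets.
\end{proof}

\section{Growth in the Number of Variables}\label{sec:cubic}

Theorem~\ref{thm:main} needs $d$ to be large in terms of $n$. We now show that cubic equations already give a doubly exponential separation. In this section the variable ordering is fixed.

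\subsection{Triangular cubic systems}

Put $\varphi(s)=s^3+s^2+s$. Its roots are $0$, $\zeta$ and $\bar\zeta$, where $\zeta=e^{2\pi\ii/3}$. They are simple, and $\zeta^2+\zeta=-1$. Since $\varphi'>0$ on $\R$, the map $\varphi:\R\to\R$ has an analytic inverse.

\begin{lem}\label{lem:tri}
Let $t-1\le r$, let $\varepsilon\ne0$ be real, and let $G\in\R[x,z]$ have positive degree in $z$. Suppose that over some $x$ the system
\begin{equation}\label{eq:tri}
\varphi(z_j)=\varepsilon x_j\quad(1\le j<t),\qquad w=G(x,z)
\end{equation}
has $3^{t-1}$ complex solutions with distinct $w$-coordinates. Then it is plain.
\end{lem}

\begin{proof}
Property (P1) holds because $\varphi$ has an analytic inverse on $\R$. The equations express $x_1,\dots,x_{t-1}$ and $w$ as polynomials in the other $r$ variables, so $V$ is isomorphic to $\C^r$ and is irreducible. By (R3), $B$ is a non-zero constant times $\prod_z(w-G(x,z))$, where $z$ runs over the $3^{t-1}$ solutions of the first $t-1$ equations, with multiplicity. This gives (P2) and (P3).
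\end{proof}

\subsection{A double exponent close to $n$}

\begin{thm}\label{thm:cubic}
Let $n\ge42$ and $t=2\lceil\sqrt{2n}\,\rceil+1$. There is a system of $t$ cubic equations with rational coefficients, in $n$ ordered variables, which is plain and so has a truth-invariant CAD with $2t+1$ cells, but for which every indexed truth-invariant CAD has at least $2^{2^{n-t}-1}$ cells.
\end{thm}

\begin{proof}
Put $k=\lceil\sqrt{2n}\,\rceil$, so that $t-1=2k$. As $n\ge42$ we have $4k+1\le n$, that is, $t-1\le r$. Apply Lemma~\ref{lem:arr} with $A=\{0,1\}$. Since $k^2\ge2r$, we can choose polynomials $\ell_{jl}(x)$, for $1\le j,l\le k$, which include all the $L_a-\alpha$ and are otherwise zero. Consider \eqref{eq:tri} with
\[
G=\sum_{j,l=1}^kz_jz_{k+l}\,\ell_{jl}(x)+\sum_{j=1}^k(z_j^2+z_j)+\varepsilon\sum_{j=1}^{2k}3^jz_j .
\]

First let $\varepsilon=0$, and suppose that $\ell_{jl}=L_a-\alpha$. Put $z_j=z_{k+l}=\zeta$ and set the other $z$-variables to $0$. The first $t-1$ equations then hold, and the last becomes
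\[
w=\zeta^2(L_a(x)-\alpha)-1 .
\]
It is satisfied by $x_r=h_{a,\alpha}(x')$ and $w=-1$. This is a sheet. Indeed, a vector in the kernel of the derivative has $\dot z=0$, because the roots of $\varphi$ are simple. It then has $\dot w=\zeta^2(\partial L_a/\partial x_r)\dot x_r$, which forces $\dot w=\dot x_r=0$ because $\zeta^2$ is not real.

By (S1), for small $\varepsilon$ there are sheets with $w<-1/2$ whose $x_r$-components $g_{a,\alpha}$ satisfy the hypothesis of Lemma~\ref{lem:arr}. As $\varepsilon\to0$, the real solution $z$ tends to $0$ uniformly for bounded $x$, and so does $\theta$. For small $\varepsilon$ we therefore have $w<\theta(x)$ on these sheets.

Over $x=0$ the solutions are given by $z\in\{0,\zeta,\bar\zeta\}^{2k}$. The form $\sum3^jz_j$ takes distinct values at these points, because distinct roots of $\varphi$ are at distance $1$ or $\sqrt3$, and $3^j>\sqrt3\sum_{l<j}3^l$. So the values of $G(0,z)$ are distinct for all but finitely many $\varepsilon$. Choose a small non-zero rational $\varepsilon$ outside this finite set. The system is plain by Lemma~\ref{lem:tri}, and the graphs of the $g_{a,\alpha}$ consist of obstructed points. Lemmas~\ref{lem:plain}(d) and~\ref{lem:arr}(a), with $N=2$, give the bound.
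\end{proof}

\subsection{An explicit family}

The proof above gives no bound on the length of the coefficients. We can remove large coefficients by turning them into variables, at the price of a smaller double exponent.

\begin{thm}\label{thm:explicit}
Let $k\ge1$. Take $n=2k^2+7k+1$ variables, ordered from lowest to highest as
\[
y_1,\dots,y_{2k};\quad p_{jl}\ (1\le j\le2k,\ 0\le l\le k);\quad x_1,\dots,x_k;\quad w;\quad z_1,\dots,z_{2k}.
\]
The system
\[
\begin{gathered}
z_j^3+z_j^2+z_j=y_j\qquad(1\le j\le2k),\\
w=\sum_{j=1}^{2k}z_j\Bigl(z_j+1+p_{j0}+\sum_{l=1}^kp_{jl}x_l\Bigr)
\end{gathered}
\]
has a truth-invariant CAD with $4k+3$ cells. Every indexed truth-invariant CAD for it has at least $2^{2^k-1}$ cells.
\end{thm}

\begin{proof}
The system has the form \eqref{eq:tri}, with $\varepsilon=1$ and with $(y,p,x)$ in place of $x$. At $y=0$ and $x=0$, a generic choice of the $p_{j0}$ gives the $3^{2k}$ solutions distinct $w$-coordinates. So the system is plain, with $t=2k+1$, and the first assertion follows.

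Apply Lemma~\ref{lem:arr} in $\R^k$ with $A=\{0,1\}$. Let $p^*$ be a value of $p$ for which the $2k$ polynomials $p_{j0}+\sum_lp_{jl}x_l$ are the $L_a-\alpha$. Specialise $(y,p)$ to $(0,p^*)$, which leaves a system in $(x,w,z)$ whose real solutions have $w=0$. Putting one $z_j$ equal to $\zeta$ and the others equal to $0$ turns the last equation into $w=\zeta(L_a(x)-\alpha)-1$. As in the previous proof, this gives a sheet with $w=-1$ over each hyperplane $L_a=\alpha$. By (S1) and the continuity of $\theta$, for every $(y,p)$ near $(0,p^*)$ there is a set $\Gamma\subset\R^k$ as in Lemma~\ref{lem:arr} such that all points of $\{(y,p)\}\times\Gamma$ are obstructed.

Take an indexed truth-invariant CAD. The open cells of the induced CAD of $(y,p)$-space have a dense union, so one of them contains such a point $(y,p)$. The fibres over this point of the cells in $(y,p,x)$-space form a CAD of $\R^k$. Its open cells are fibres of open cells, so they avoid $\Gamma$ by Lemma~\ref{lem:plain}(d). By Lemma~\ref{lem:arr}(a) there are at least $2^{2^k-1}$ of them.
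\end{proof}

\section{Future Work}

\subsection{Other descriptions of sections}

In all our examples the real variety is one analytic section over the whole of $\R^r$. The cost arises from naming that section by its position among the real roots of $B$. The lower bounds do not apply to a CAD which names it as the real solution of the system $f=0$. This suggests testing the delineability of varieties, as defined in \cite{MB2009}, by a criterion which sees only the real solutions. Such a method would discard individual branches of an irreducible polynomial.

Our proof also uses the irreducibility of $P$ in Definition~\ref{def:indexed}. We do not know whether the bounds hold if a section may be the $k$th real root of an arbitrary polynomial which is not required to be delineable. If they fail, then introducing extra factors can reduce the number of cells.

\subsection{Coordinates and coefficients}

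Theorem~\ref{thm:main} covers every permutation of the variables, but not arbitrary linear changes of coordinates. What is the right exponent when the algorithm may choose the coordinates after seeing the input? It also remains open whether the double exponent $n-o(n)$ of Theorem~\ref{thm:cubic} can be reached with coefficients of polynomial length.

\end{document}
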